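# In-Distribution Online Adaptation by Support Matching: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline meta-reinforcement learning (meta-RL) agents can infer a task reliably only from experience that resembles their training data. Wang et al. (2023) showed that, with enough data, Thompson sampling has a task hypothesis under which adaptation stays in-distribution with high probability. Their proof combines simulation lemmas, concentration bounds and a nearest-neighbor estimate. We replace these tools with one symmetry argument. Whether an episode is possible depends only on which probabilities are zero, and there are finitely many such patterns. Some training task is therefore likely to share the pattern of the test task. The proof covers arbitrary task distributions and gives a stronger conclusion: the entire adaptation episode already occurs in the dataset. We also determine when the hypothesis survives belief updating, give a finite-sample bound, and shorten the proof of the accompanying consistency theorem.

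## 1. Introduction

An agent that has studied many related tasks should need little experience to solve another. Offline meta-RL pursues this goal with logged data, usually collected by a different behavior policy in each task (Li et al., 2021; Dorfman et al., 2021). Such data can misrepresent what the agent will see online. Wang et al. (2023) call this *transition-reward distribution shift* and establish it with $v$ bandit tasks, in each of which an expert pulls the only rewarding arm. Every logged pull succeeds, while the first pull in an unknown task succeeds with probability $1/v$.

Their remedy is to adapt only on in-distribution episodes. The main guarantee, their Theorem 3, says that Thompson sampling (Strens, 2000) can produce such episodes. Its proof selects the training task nearest to the test task, estimates that task from data, and converts both approximation errors into errors of visitation distributions. It draws on nine lemmas (their Lemmas 2–10).

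Our starting point is that the two tasks need not be close. Consider coins with biases $0.01$ and $0.99$. They are far apart as tasks, yet a long record of either contains every outcome of the other. What matters is the ***support***. Since there are only finitely many supports, we can ask for an exact match, and no approximation error arises.

Our main contribution is a proof along these lines (Theorem 2). It consists of a counting lemma, its application to an imaginary dataset for the test task, and an induction along one episode. The same argument gives a finite-sample bound (Proposition 1). We also reprove the consistency result of Wang et al. without a simulation lemma (Theorem 1). Two steps of the original argument, on belief updating and on the confidence level, fail as written. We give a counterexample to each and prove the corresponding correct statement. Appendix A contains the complete proofs, which use no result of the original paper.

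## 2. Notations and Preliminaries

The setting is that of Wang et al. (2023, Appendix A).

### 2.1 Standard Meta-RL

The state space $\mathcal S$, action space $\mathcal A$ and reward space $\mathcal R\subset[0,1]$ are finite. An episode starts at $s_0$ and has $H$ steps, the last of which resets the state to $s_0$. Each state belongs to a single time step. A task $\kappa$ specifies a reward distribution $R^\kappa(r|s,a)$ and a transition distribution $P^\kappa(s'|s,a)$. Adaptation lasts $N$ episodes. A *context* $c$ is a sequence of consecutive steps $(s,a,r,s')$ beginning at $s_0$.

### 2.2 Offline Meta-RL

A *task hypothesis* $\theta=(\kappa,\mu)$ is a task together with a behavior policy. Its prior $p(\kappa,\mu)=p(\kappa)p(\mu|\kappa)$ is arbitrary and may be continuous. The likelihood of a context is

$$
\ell_c(\theta)=\prod_{(s,a,r,s')\text{ in }c}\mu(a|s)\,R^\kappa(r|s,a)\,P^\kappa(s'|s,a). \tag{1}
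$$

Let $\mathcal T(\theta)$ be the finite set of episodes $\tau$ with $\ell_\tau(\theta)>0$.

A context is *feasible* if $Q(c)=\mathbb E_{\theta\sim p}[\ell_c(\theta)]$ is positive. The *belief* after it is then

$$
b_c(d\theta)=\ell_c(\theta)\,p(d\theta)/Q(c). \tag{2}
$$

We say that $\theta$ is *in the belief* if $\ell_c(\theta)>0$, that is, if the posterior density at $\theta$ is positive.

The *transformed Bayes-adaptive MDP (BAMDP)* $\overline M^+$ has hyper-states $x=(t,s,b)$, consisting of the time, state and belief. Let $\ell_x$ and $Q(x)$ be the sums of $\ell_c$ and $Q(c)$ over the feasible contexts leading to $x$. A hyper-state is *in-distribution* if offline collection can reach it, that is, if $Q(x)>0$. The offline and online kernels of $\overline M^+$ are

$$
\begin{aligned}
\mathbb P_{\rm off}(r,s'|x,a)&\propto \mathbb E_{\theta\sim p}\big[\ell_x(\theta)\,w\,R^\kappa(r|s,a)P^\kappa(s'|s,a)\big],\\
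\mathbb P_{\rm on}(r,s'|x,a)&\propto \mathbb E_{\theta\sim b}\big[w\,R^\kappa(r|s,a)P^\kappa(s'|s,a)\big].
\end{aligned} \tag{3}
$$

Wang et al. work with $w=1$. The choice $w=\mu(a|s)$ also conditions on the current action, which makes $\mathbb P_{\rm off}$ the exact conditional law of the behavior data. We allow either choice, used in both lines.

### 2.3 Meta-Policies with Thompson Sampling

Let $\theta_j=(\kappa_j,\mu_j)$, $j=0,\dots,m$, be independent draws from $p$. The test task is $\kappa_0$, and we call $\theta_0$ the *true hypothesis*. For each training index $i\ge1$, the sub-dataset $\mathcal D_i$ consists of independent episodes of $\mu_i$ in $\kappa_i$. The sub-datasets may differ in size, but each has at least $K\ge 1$ episodes. The dataset *grows* when $m$ and $K$ both tend to infinity, at any relative rate.

A meta-policy with Thompson sampling draws a hypothesis from its belief before each episode. It holds both fixed during the episode. It is *batch-constrained* if, under hypothesis $\theta_i$ and at a state occurring in $\mathcal D_i$, it chooses only actions recorded at that state in $\mathcal D_i$.

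An episode *leaves* $\mathcal D_i$ if it contains a triple $(s,a,r)$ absent from $\mathcal D_i$. Wang et al. certify an episode as in-distribution by showing that it does not leave the sub-dataset of the selected hypothesis.

## 3. Theory: In-Distribution Adaptation by Support Matching

We treat the two results in their original order and then turn to rates. The main theorem, in Section 3.2, does not depend on Section 3.1.

### 3.1 Consistency of Offline and Online Evaluation

Here, as in Wang et al., the dataset $\overline{\mathcal D}^+$ consists of i.i.d. $N$-episode trajectories whose outcomes follow $\mathbb P_{\rm off}$. A meta-policy $\pi$ on hyper-states is batch-constrained if it uses only recorded actions at recorded hyper-states. Write $\mathcal J_{\overline{\mathcal D}^+}(\pi)$ for its return under the empirical kernel and $\mathcal J_{\overline M^+}(\pi)$ for its return under $\mathbb P_{\rm on}$.

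**Theorem 1** (Theorem 2 of Wang et al.). *Suppose belief updating in $\overline M^+$ is feasible. Then:*

*(i) Every hyper-state visited is in-distribution.*

*(ii) $\mathbb P_{\rm off}=\mathbb P_{\rm on}$.*

*(iii) Almost surely, $\mathcal J_{\overline{\mathcal D}^+}(\pi)-\mathcal J_{\overline M^+}(\pi)\to0$ as the number of trajectories grows, uniformly over batch-constrained $\pi$.*

The first two parts are Bayes' rule, and the third is continuity of a polynomial. Theorem 1 concerns evaluation within the belief model. It remains to show that in-distribution episodes can be obtained in the test task itself.

### 3.2 Generating In-Distribution Episodes

**Definition 1** (Pattern). The *pattern* of $\theta=(\kappa,\mu)$ records which entries of $\mu$, $R^\kappa$ and $P^\kappa$ are positive.

**Theorem 2** (Theorem 3 of Wang et al.). *For every prior $p$, with probability tending to one as the dataset grows, there is a training index $i$ with both of the following properties.*

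*(i) For every batch-constrained meta-policy with Thompson sampling and every belief, an episode run in $\kappa_0$ under hypothesis $\theta_i$ is almost surely one of the episodes stored in $\mathcal D_i$.*

*(ii) The hypothesis $\theta_i$ is in the initial belief. It stays there through any number of updates on online episodes that do not leave $\mathcal D_i$, whichever hypotheses produced them. After an arbitrary context, it is in the belief if and only if the true hypothesis is.*

The original proof bounds the probability of leaving $\mathcal D_i$ by a small quantity. On the event in Theorem 2 this probability is zero, for all meta-policies and all adaptation episodes at once. In the coin example, any training coin that has shown both faces will serve.

Part (ii) makes precise the requirement that the hypothesis come from the current belief. Wang et al. assert by induction that their hypothesis survives, without specifying which updates are allowed. If the action factors $\mu(a|s)$ are omitted from (1), as in an ordinary BAMDP, no restriction is needed: our proof shows that $\theta_i$ almost surely survives *every* online update. With those factors, the unrestricted statement is false.

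**Example 1.** Let $H=1$ and take two equally likely hypotheses $A$ and $B$, both represented in the training data. In $A$, the behavior policy plays $a$, which always pays 1. In $B$, it plays another action, and $a$ pays 0 or 1 with equal probability.

With probability $1/8$, the test task is that of $B$, the agent first samples $A$, and the reward is 1. This episode occurs in the dataset, but updating on it eliminates $B$. Each later episode then produces $(s_0,a,0)$ with probability $1/2$. No amount of offline data contains this triple.

Thus no such guarantee is possible in general once the true hypothesis has been eliminated. Theorem 2 covers every belief in which it has not.

### 3.3 A Finite-Sample Guarantee

Theorem 2 waits until even very rare episodes have been recorded. Tolerating a small chance of leaving the dataset removes this wait. Put

$$
n=|\mathcal S||\mathcal A|(|\mathcal S|+|\mathcal R|),\qquad L=2^{|\mathcal S||\mathcal A|}\,3^n .
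$$

Let $d$ be the smallest positive value of the visitation distribution of $\theta_0$, namely $\rho(s,a)=\frac1H\Pr_{\theta_0}[\text{an episode visits }(s,a)]$.

**Proposition 1.** *For $\delta\in(0,1)$, with probability at least $1-\delta-L/(m+1)$, some training index $i$ satisfies Theorem 2(ii) and has the following property. For every batch-constrained meta-policy with Thompson sampling and every belief, an episode run in $\kappa_0$ under $\theta_i$ leaves $\mathcal D_i$ with probability at most*

$$
\frac{(|\mathcal S|+|\mathcal R|)\log(n/\delta)}{Kd}.
$$

The corresponding bound of Wang et al. (their Lemma 5) has a sampling term of order $K^{-1/2}$ and a task term of order $(\log(1/\delta)/m)^{1/n}$. It measures coverage in the empirical model of the selected task, whereas our $d$ refers to the true hypothesis. Both bounds need a number of tasks exponential in $n$. Once $m\ge L/\delta$, Proposition 1 gives order $K^{-1}$ with no task term, at confidence $1-2\delta$.

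The required number of tasks must scale as $1/\delta$ rather than $\log(1/\delta)$.

**Example 2.** Let $H=1$, with one action and two tasks. A task of prior mass $1/(m+1)$ always pays 1, and the other always pays 0. With probability

$$
\frac1{m+1}\Big(1-\frac1{m+1}\Big)^m>\frac1{3(m+1)},
$$

the rare task is the test task and is absent from training. Every episode then leaves every sub-dataset. Yet for $K=m$ and $\delta=1/(6(m+1))$, the bound in their Lemma 5 tends to zero.

The discrepancy comes from their Lemma 10, which treats events involving the same random test task as independent. It does not affect the asymptotic theorem.

## 4. Related Work

The framework and the original forms of both theorems are due to Wang et al. (2023), and we know of no other proof of their Theorem 3. Their nearest-neighbor estimate already counts collisions, using a partition of task space into small cubes. Our partition by patterns needs no refinement, which is why perturbation bounds disappear. Other analyses of meta-RL address different questions, such as the number of tasks needed for near Bayes-optimality (Rimon et al., 2022) or the value error of learned task representations (Nakhaei et al., 2026).

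Our ingredients are classical. Lemma 1 below is the leave-one-out argument behind Good–Turing estimation (Good, 1953). Berend and Kontorovich (2012) give a sharper constant, and Example 2 adapts their lower-bound construction. The imaginary dataset is a ghost sample in the spirit of Vapnik and Chervonenkis (1971). Rajaraman et al. (2020) use missing mass to control departures from the data in imitation learning. Fujimoto et al. (2019) introduced batch constraints and observed that they keep a policy on recorded transitions in a deterministic MDP. Our induction extends that observation to two stochastic tasks with a common pattern.

Example 1 is an instance of a known hazard: treating one's own actions as evidence about a hidden task (Ortega et al., 2021; Swamy et al., 2022).

## 5. Conclusion

Staying inside a dataset is a question about supports, and the in-distribution guarantee follows from matching supports exactly. The argument needs neither a distance between tasks nor an estimate of their dynamics. Like the original theory, it is limited to finite spaces. It also shows only that a suitable hypothesis exists, and leaves open how quickly Thompson sampling finds one.

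## A. Theory

### A.1 Main Results in Section 3.1

**Proof of Theorem 1.**

**Part (i).** If a feasible context $c$ leads to $x$, then $Q(x)\ge Q(c)>0$.

**Part (ii).** By (2), every feasible context $c$ leading to $x=(t,s,b)$ satisfies $\ell_c(\theta)p(d\theta)=Q(c)b(d\theta)$. Summing over them gives $\ell_x(\theta)p(d\theta)=Q(x)b(d\theta)$. The two right-hand sides in (3) therefore differ by the constant $Q(x)$, which normalization removes.

**Part (iii).** There are finitely many contexts of at most $NH$ steps, and hence finitely many hyper-states. Let $G$ be the set of pairs $(x,a)$ that an offline trajectory visits with positive probability. Almost surely, the dataset eventually contains exactly these pairs. By the strong law of large numbers, the empirical kernel on $G$ converges to $\mathbb P_{\rm off}=\mathbb P_{\rm on}$.

Under either kernel, every nonterminal successor of a pair in $G$ again occurs in $G$. A batch-constrained policy thus uses only pairs in $G$. Its return is a fixed polynomial in its action probabilities and the kernel entries on $G$. This polynomial is uniformly continuous on the unit cube, so the difference of returns tends to zero uniformly in the policy. ∎

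### A.2 Main Results in Section 3.2

**Lemma 1.** *If $Z_0,\dots,Z_m$ are i.i.d. and take at most $B$ values, then*

$$
\Pr\big[Z_0\notin\{Z_1,\dots,Z_m\}\big]\le \frac{B}{m+1}.
$$

*Proof.* At most $B$ of the $m+1$ indices carry a value that occurs only once. By symmetry, all indices are equally likely to do so. ∎

**Proof of Theorem 2.**

**Matching.** For the analysis only, draw $K$ independent episodes from $\theta_0$. Call $j\in\{0,\dots,m\}$ *complete* if its first $K$ episodes include every element of $\mathcal T(\theta_j)$. Let $Z_j$ record the pattern of $\theta_j$ and whether $j$ is complete. These labels are i.i.d., and the number $B$ of possible labels depends only on $\mathcal S,\mathcal A,\mathcal R$.

By Lemma 1 and a union bound, index 0 is complete and shares its label with some $i\ge1$, except with probability at most

$$
\frac{B}{m+1}+\mathbb E\sum_{\tau\in\mathcal T(\theta_0)}\big(1-\ell_\tau(\theta_0)\big)^K .
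$$

The first term tends to zero as $m\to\infty$. The second does not involve $m$, and tends to zero as $K\to\infty$ by bounded convergence. Outside this exceptional event, $\theta_i$ has the pattern of $\theta_0$, and the set of episodes in $\mathcal D_i$ is exactly $\mathcal T(\theta_i)$.

**Part (i).** We show by induction that every prefix of the online episode has positive likelihood under $\theta_i$. The empty prefix has likelihood 1.

A proper prefix with positive likelihood extends to an element of $\mathcal T(\theta_i)$, so its final state $s$ occurs in $\mathcal D_i$. By the batch constraint, the next action $a$ is recorded at $s$ in $\mathcal D_i$, so $\mu_i(a|s)>0$. The next reward and state almost surely have positive probability in $\kappa_0$, and hence in $\kappa_i$. The longer prefix therefore has positive likelihood too.

The whole episode thus lies in $\mathcal T(\theta_i)$ and is stored in $\mathcal D_i$.

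**Part (ii).** Since the patterns agree, (1) is positive for $\theta_i$ exactly when it is positive for $\theta_0$. For an online context, the reward and transition factors are almost surely positive for $\kappa_0$, and so for $\kappa_i$. If its episodes do not leave $\mathcal D_i$, the action factors $\mu_i(a|s)$ are positive as well. Hence $\theta_i$ remains in the belief. If the action factors are omitted from (1), this last condition is unnecessary. ∎

### A.3 Main Results in Section 3.3

**Proof of Proposition 1.**

An *outcome* is a triple $(s,a,y)$ in which $y$ is either a reward or a next state, so there are $n$ outcomes. Draw $K$ imaginary episodes from $\theta_0$ as before. Let $F_j$ be the set of outcomes in the first $K$ episodes of index $j$.

Label $j$ by its pattern and $F_j$. Each outcome has a zero entry, has a positive entry but is unseen, or is seen. Together with the pattern of $\mu_j$, this gives at most $L$ labels. By Lemma 1, except with probability $L/(m+1)$, some $i\ge1$ has the pattern of $\theta_0$ and satisfies $F_i=F_0$. The proof of Theorem 2(ii) used only equality of patterns, so it applies to this $i$.

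Put $\varepsilon=\log(n/\delta)/(KHd)$. Call an outcome $(s,a,y)$ *common* if $\rho(s,a)>0$ and $y$ has probability at least $\varepsilon$ given $(s,a)$ in $\kappa_0$. Given $\theta_0$, each imaginary episode contains a given common outcome with probability at least $Hd\varepsilon$. Hence $F_0$ contains all common outcomes, except with probability at most $ne^{-KHd\varepsilon}=\delta$.

Suppose both events hold, and run the meta-policy in $\kappa_0$ under $\theta_i$. As long as all previous outcomes lie in $F_i$, the current state occurs in $\mathcal D_i$, and so does the chosen pair $(s,a)$. Equality of patterns then gives $\rho(s,a)>0$. Every outcome at this pair that is missing from $F_i=F_0$ therefore has conditional probability below $\varepsilon$.

Summing over the possible rewards and next states, and over the step at which a missing outcome first appears, bounds the probability of leaving $\mathcal D_i$ by

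$$
H(|\mathcal S|+|\mathcal R|)\,\varepsilon=\frac{(|\mathcal S|+|\mathcal R|)\log(n/\delta)}{Kd}. \qquad ∎
$$
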